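# Marginal Gabor Histograms Determine Ergodic Textures With Finitely Many Positive Gray Values up to Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract**—Textures are often compared through histograms of their Gabor moduli, one channel at a time. We determine exactly what this representation loses. For stationary ergodic textures on the pixel lattice with finitely many positive gray values, the exact histograms determine the law of the texture up to a half-turn. The only further ambiguity is that a plaid, the product of a row profile and a column profile, cannot be told from its mirror image. One orientation of irrational slope suffices, with any set of scales that has a positive limit point. Quantization is essential: with continuous gray values, a dependent texture can match white noise in every Gabor channel. The proof rests on a phase retrieval theorem for bounded positive images from the moduli at a single pixel. For finitely many positive gray values, we deduce that finite filter banks control local pattern frequencies up to the same symmetries, and that global minimization of a sparse pairwise clustering cost segments inequivalent ergodic textures consistently. The results are qualitative and give no bounds on bank or sample size.

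**Index Terms**—Texture segmentation, Gabor filters, marginal histograms, identifiability, phase retrieval, pairwise clustering.

## 1 Introduction

An unsupervised segmentation method needs a dissimilarity that separates textures it has never seen. Hofmann, Puzicha, and Buhmann [1] proposed to filter the image with a Gabor bank, to form a local histogram of the modulus in each channel, and to add up the $\chi^2$-statistics of the channels. They used marginal histograms because joint ones are too hard to estimate, and they supported the generality of the measure by experiments. If two textures have the same histograms, no objective function or optimizer applied afterwards can rely on this measure to separate them. We ask which pairs of textures these are.

The search for statistics that characterize a texture goes back to Julesz [2], and filter histograms became a standard candidate with the work of Heeger and Bergen [3]. Their main theoretical justification is due to Zhu, Wu, and Mumford [4]: the marginals of *all* linear filters determine an image distribution. This is a form of the Cramér–Wold theorem, and it does not extend to Gabor filters. On a large patch these filters lie in an algebraic hypersurface, which is the case in which that theorem fails [5]. Portilla and Simoncelli [6] showed by synthesis that the marginals of a fixed filter pyramid miss visible structure. Consistency of segmentation has been proved within specific models, such as Gaussian Markov fields [7]. We know of no earlier theorem that identifies a general class of textures from Gabor marginals.

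The representation of [1] discards information in three ways.

1) It ignores the *dependence between channels*. Section 3 shows that for quantized images the marginals of a suitable infinite bank determine this dependence, and that for continuous gray values they do not.
2) It ignores the *phase and the spatial arrangement* of the responses. Section 4 shows that the moduli at one pixel determine a bounded positive image up to a half-turn, or up to reflections if the image is a plaid.
3) It uses *finitely many channels and bins*. Section 5 shows that, for a fixed finite set of positive gray values and a fixed patch size, this loss can be made uniformly small. It also proves consistency of the clustering criterion of [1].

Section 2 states the main theorem. All proofs are in the Appendix.

## 2 Image Representation and Identifiability

An *image* is a bounded real array $X=(X_n)_{n\in\mathbb Z^2}$. Its Gabor modulus at the origin, for scale $\sigma>0$ and frequency $k\in\mathbb R^2$, is

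$$I_{\sigma,k}(X)=\Big|\sum_n X_n\,e^{-|n|^2/2\sigma^2}e^{ik\cdot n}\Big|.\tag{1}$$

The filters are not truncated, and we omit their normalizing factor. As in a wavelet bank, frequency is tied to scale. We fix $\kappa\in\mathbb R^2$ with rationally independent coordinates and write $I_\sigma=I_{\sigma,\kappa/\sigma}$. A set $\Sigma$ of scales is an *admissible bank* if it has a limit point in $(0,\infty)$. For example, any infinite set of scales between 4 and 4.01 pixels is admissible.

A *texture* is a shift-invariant ergodic probability measure on $A^{\mathbb Z^2}$, where the set $A\subset\mathbb R$ of gray values is compact. Its *histogram* at scale $\sigma$ is the law of $I_\sigma$. By the ergodic theorem, this is the limit of the empirical histograms in growing square windows.

Two operations preserve all moduli. The *half-turn* $\check X_n=X_{-n}$ conjugates the sum in (1). If $X$ is a *plaid*, meaning $X_{(x,y)}=u_xv_y$, the sum is a product of two one-dimensional sums. Passing to one of the *mirror images* $X_{(-x,y)}$ and $X_{(x,-y)}$ then conjugates one factor.

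We call two images *equivalent* if they are equal, differ by a half-turn, or are plaids and mirror images of each other. Likewise, two textures are *equivalent* if they are equal, differ by a half-turn, or are concentrated on plaids and are mirror images of each other.

**THEOREM 1.** *Let $\Sigma$ be an admissible bank, and let $\mu,\nu$ be textures with gray values in a finite set $A$.*

*(a) If $A\subset(0,\infty)$, then $\mu$ and $\nu$ have the same histogram at every $\sigma\in\Sigma$ if and only if they are equivalent.*

*(b) If $A\subset\mathbb R$ is any finite set and $\mu$ has positive entropy per pixel, the histograms agree on $\Sigma$ if and only if $\nu$ is the image of $\mu$ under one of the maps $X\mapsto\pm X$, $X\mapsto\pm\check X$.*

Part (a) needs no Markov property, mixing condition, or entropy assumption, so it includes periodic textures. Any digital image meets the condition on $A$ once a constant is added to its gray values. The theorem also says something about single channels: two inequivalent textures as in (a) are separated at all but finitely many scales in any compact range.

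The plaid exception does occur. Let $u$ and $v$ both repeat $1,2,3$, with independent uniform phases. The mirror image of this texture is neither the texture itself nor its half-turn. Some restriction on the orientation is also needed. If $\kappa$ lies on an axis or a diagonal, reflection in that line preserves every $I_\sigma$.

## 3 Marginal and Joint Histograms

With $q=e^{-1/2\sigma^2}$, the squared modulus is a power series,

$$I_{\sigma,k}(X)^2=\sum_{M\ge0}c_M(X;k)\,q^M,\qquad c_M(X;k)=\sum_{|n|^2+|m|^2=M}X_nX_{-m}\,e^{ik\cdot(n+m)}.\tag{2}$$

Each $c_M(X;\cdot)$ is a real trigonometric polynomial that depends on finitely many pixels. The sequence $c(X)=(c_M(X;\cdot))_{M\ge0}$ determines the moduli in all channels.

**PROPOSITION 1.** *Let $A\subset\mathbb R$ be finite and $\Sigma$ admissible. If two probability measures on $A^{\mathbb Z^2}$, stationary or not, give $I_\sigma$ the same law for every $\sigma\in\Sigma$, then they give $c(X)$ the same law. In particular, they give the same joint law to the moduli at all scales and frequencies.*

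That discreteness helps to recover a measure from its projections is an old observation of Rényi and Heppes [8]. Here the measures are typically nonatomic and every filter sees infinitely many pixels. We continue the moments analytically to very small scales, where successive terms of (2) have different orders of magnitude.

Without quantization the conclusion fails. It fails even if phases are retained and any fixed number of channels is examined jointly.

**THEOREM 2.** *For every $m\ge1$ there are two inequivalent textures with gray values in $[1,2]$, one with independent pixels and one finitely dependent, with the following property. For any $m$ Gabor filters, at any scales, frequencies, and positions, the $m$ complex responses have the same joint law under both textures.*

The construction adapts the counterexamples to the Cramér–Wold theorem [5] to stationary fields. By Theorem 1, the two textures become distinguishable when their gray values are rounded to a sufficiently fine grid before filtering.

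## 4 Phase Retrieval at a Single Pixel

The next theorem is the main step in the proof of Theorem 1. It is deterministic and does not require quantization.

**THEOREM 3.** *Let $X,Y$ be bounded images with positive entries, and let $\Sigma$ be admissible. The following are equivalent:*

1) *$I_\sigma(X)=I_\sigma(Y)$ for all $\sigma\in\Sigma$;*
2) *$c(X)=c(Y)$;*
3) *$X$ and $Y$ are equivalent.*

The usual uniqueness theorems for Gabor and wavelet moduli use responses indexed by position [9], [10]. A histogram forgets the position, so we need uniqueness from one window center. The closest result we know is Jaming's one-dimensional phase retrieval from fractional Fourier transforms [11]. The plaid ambiguity is an instance of the factorization ambiguity in Fourier phase retrieval [12].

In one dimension, (2) would reveal every sum $X_nX_{-m}+X_{-n}X_m$. In two dimensions it reveals only the total of these sums over all diameters $\{n,m\}$ of a circle. We show that a nontrivial solution of the resulting equations must be visible on some unit square. We then show that this square forces a product structure on the whole plane.

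That argument uses positivity. For other gray values we show instead that ambiguous images are rare.

**PROPOSITION 2.** *Let $A\subset\mathbb R$ be finite. Consider the images $X\in A^{\mathbb Z^2}$ for which $c(X)=c(Y)$ for some $Y\in A^{\mathbb Z^2}\setminus\{\pm X,\pm\check X\}$. They form a countable union of sets, each of which shows only $e^{O(R)}$ patterns on $[-R,R]^2$.*

Theorem 3 also shows what does suffice for continuous gray values.

**COROLLARY 1.** *Two textures with gray values in a compact subset of $(0,\infty)$ are equivalent if and only if, for a given admissible bank, their moduli have the same joint law on every finite subbank.*

For positive gray values, the choice between joint and marginal histograms raised in [1] thus has an exact answer at the level of identifiability. Marginals suffice under quantization, whereas without it no fixed order of joint histograms suffices.

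## 5 Results for Texture Segmentation

Bin the range of the moduli into intervals. A *window* $i$ is a probability weighting of the sites of an image. Let $f_{i\sigma}(t)$ be the weight of the sites whose modulus at scale $\sigma$ falls into bin $t$. For a finite bank $\Sigma_0$, the dissimilarity of [1] can be written

$$D_{ij}=\sum_{\sigma\in\Sigma_0}\sum_t\frac{\big(f_{i\sigma}(t)-f_{j\sigma}(t)\big)^2}{2\big(f_{i\sigma}(t)+f_{j\sigma}(t)\big)},\qquad 0/0=0.\tag{3}$$

### 5.1 Finite Filter Banks

Fix a radius $r$. Group the patterns in $A^{[-r,r]^2}$ into *classes* by identifying each pattern with its half-turn and, if it has rank one as a matrix, with its mirror images. Let $p_i(\pi)$ be the weight in window $i$ of the sites whose surrounding pattern belongs to class $\pi$.

**THEOREM 4.** *Let $A\subset(0,\infty)$ be finite and $\Sigma$ admissible.*

*(a) Every continuous function on $A^{\mathbb Z^2}$ that takes equal values on equivalent images is a uniform limit of finite sums $\sum_\sigma\phi_\sigma(I_\sigma)$, with $\sigma\in\Sigma$ and polynomials $\phi_\sigma$.*

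*(b) For every $r$ and $\varepsilon>0$ there are a finite bank $\Sigma_0\subset\Sigma$ and constants $h,C>0$ such that*

$$\sum_\pi|p_i(\pi)-p_j(\pi)|\le\varepsilon+C\sqrt{D_{ij}}\tag{4}$$

*for every binning of mesh at most $h$ and any two windows in any images with values in $A$.*

Inequality (4) involves no image model and no condition on the window size. Part (a) strengthens the justification of the maximum entropy models of [4]. On such images, every finite-range potential with the stated symmetry can be approximated by sums of functions of single Gabor moduli.

### 5.2 Segmentation by Sparse Clustering

Divide the unit square into $K$ regions of positive area whose boundaries have measure zero. Scale it to a frame of $N=\ell^2$ pixels, fill each region from a sample of its own texture, and pad the outside with zeros. Give each pixel a centered square window with uniform weights and side $w$, where $w\to\infty$ and $w=o(\ell)$.

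Compare each pair of pixels with probability $d/N$, independently of other pairs and of the image. Here $d\le N$ may tend to infinity arbitrarily slowly. The cost function recommended in [1] for a partition into $K$ clusters is

$$\mathcal H_B^{\rm pro}=\sum_{a=1}^K P_aB_a,\tag{5}$$

where $P_a$ is the size of cluster $a$ and $B_a$ is the mean of $D_{ij}$ over the compared pairs inside it. The cost is infinite if some cluster contains no compared pair.

**COROLLARY 2.** *Let the $K$ textures be pairwise inequivalent, with finitely many positive gray values. There is a set of scales without a limit point in $(0,\infty)$ outside of which every $\sigma$ has the following property. Use the single channel $I_\sigma$ and any sufficiently fine fixed binning whose interior bin edges are not atoms of the $K$ histograms. Then the fraction of pixels misclassified by any global minimizer of (5), up to relabeling, tends to zero in probability as $\ell\to\infty$.*

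A scale drawn at random from a density therefore works almost surely. The required fineness of the bins depends on the textures and on the scale. The corollary concerns global minimizers and makes no claim about annealing heuristics.

## 6 Conclusion

For ergodic textures with finitely many positive gray values, the marginal histograms of an admissible Gabor bank lose only the half-turn and, for plaids, the mirror image. In this setting, the dissimilarity of [1] needs no texture model in order to be consistent. For continuous gray values the marginals are incomplete, and so are joint histograms of any fixed order.

Our proofs use analytic continuation and compactness. They do not bound the bank size or the constant in (4), both of which may be very large, so there is no conflict with the failures of small banks seen in [6]. Quantitative bounds remain open. So does the case of banks that combine only axis-parallel and diagonal orientations.

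## Appendix

We use three elementary facts about images with a common bound.

(F1) As a function of $1/\sigma$, $I_\sigma(X)^2$ extends holomorphically to the sector $|\arg(1/\sigma)|<\pi/4$, with local bounds uniform in $X$. Indeed, the Gaussian factors in (2) dominate the exponential ones there.

(F2) For every $k^*$ there are $\sigma_j\to0$ with $\kappa/\sigma_j\to k^*$ modulo $2\pi\mathbb Z^2$. This is Kronecker's theorem.

(F3) Uniformly in $X$ and real $k$, we have $|c_M(X;k)|=O((1+M)^2)$. Hence truncating (2) after the term $q^M$ causes an error $O(q^{M+1})$ as $q\to0$.

**PROOF OF PROPOSITION 1.** By (F1), every moment of $I_\sigma^2$ is analytic in $\sigma>0$. The moments under the two measures agree on $\Sigma$, hence everywhere. Since $I_\sigma$ is bounded, its two laws agree for every $\sigma>0$.

Fix $M$. The tuple $(c_0,\dots,c_M)$ takes finitely many values $\gamma^1,\dots,\gamma^J$, each a tuple of trigonometric polynomials. Choose $k^*$ at which none of the nonzero differences $\gamma^a_i-\gamma^b_i$ vanishes. Take $\sigma_j$ from (F2), let $q_j$ be the corresponding values of $q$, and put

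$$y^a_j=\sum_{i\le M}\gamma^a_i(\kappa/\sigma_j)\,q_j^i .$$

For $a\ne b$, the first index at which the tuples differ dominates $y^a_j-y^b_j$. Thus $|y^a_j-y^b_j|\ge\delta q_j^M$ for some $\delta>0$ and all large $j$. By (F3), an image with tuple $\gamma^a$ satisfies $|I_{\sigma_j}^2-y^a_j|\le Cq_j^{M+1}$. For large $j$ this inequality therefore holds exactly when the tuple is $\gamma^a$, so that event has the same probability under both measures. As $M$ is arbitrary, the laws of $c(X)$ agree. □

**PROOF OF THEOREM 2.** Let $b=5m+1$. For an array $f$ and a site $y$, write $f^y=(f_{y+(j,0)})_{0\le j<b}\in\mathbb R^b$. Every real linear combination of the real and imaginary parts of $m$ Gabor responses has the form $\langle f,X\rangle$, where $f$ is summable and each $f^y$ has coordinates

$$\operatorname{Re}\sum_{a=1}^m\beta_a\,q_a^{\,j^2}\zeta_a^{\,j},\qquad 0\le j<b,\tag{6}$$

for some $\beta_a,\zeta_a\in\mathbb C$ and $q_a\in\mathbb R$. These are $b$ polynomials in $5m$ real variables, so a nonzero real polynomial $P$ vanishes on all vectors (6). The set of these vectors is closed under real scaling, so we may take $P$ homogeneous, necessarily of positive degree.

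Let $\varphi$ be a smooth probability density with compact support in $(1,2)^b$. For small $\varepsilon>0$, the function $1+\varepsilon P(\partial)^2\varphi$ is a probability density on $[1,2]^b$. Integration by parts shows that its moment generating function is

$$L_\varepsilon(t)=L_0(t)+\varepsilon P(t)^2\int e^{t\cdot x}\varphi(x)\,dx.\tag{7}$$

Draw independent vectors $H^y$, $y\in\mathbb Z^2$, from this density and set

$$X^\varepsilon_n=\frac1b\sum_{j=0}^{b-1}H_j^{\,n-(j,0)}.$$

This field is stationary and finitely dependent, hence ergodic. For $\varepsilon=0$ its pixels are independent. For every summable $f$,

$$\mathbf E\,e^{\langle f,X^\varepsilon\rangle}=\prod_yL_\varepsilon(f^y/b).$$

If all $f^y$ have the form (6), then (7) shows that the product does not depend on $\varepsilon$. The joint laws of the responses therefore agree. If $f$ has finite support and some $P(f^y)\ne0$, the product is strictly larger for $\varepsilon>0$ than for $\varepsilon=0$. So $X^\varepsilon$ and $X^0$ have different laws. The law of $X^0$ is invariant under half-turns and mirror reflections, so the two textures are inequivalent. □

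**PROOF OF THEOREM 3.** Section 2 showed that 3) implies 1).

Assume 1). By (F1), the moduli agree for every $\sigma>0$. If $c(X)\ne c(Y)$, let $M$ be the first index at which they differ, and choose $k^*$ with $c_M(X;k^*)\ne c_M(Y;k^*)$. Along the sequence in (F2), the quotient $(I_\sigma(X)^2-I_\sigma(Y)^2)/q^M$ has a nonzero limit by (F3). This is a contradiction, so 2) holds.

Assume 2), and define

$$\xi_n=\begin{pmatrix}X_n&Y_n\\Y_{-n}&X_{-n}\end{pmatrix},\qquad\omega(\xi,\xi')=\det(\xi+\xi')-\det\xi-\det\xi'.$$

The form $\omega$ is symmetric, bilinear, and nondegenerate. For vectors in $\mathbb R^2$, write $e\otimes f=ef^{T}$ and $[e,e']=\det(e,e')$. Then

$$\omega(e\otimes f,\,e'\otimes f')=[e,e']\,[f,f'].\tag{8}$$

For $f\ne0$, the plane $\mathbb R^2\otimes f$ is therefore its own orthogonal complement. Comparing the coefficients of $e^{ik\cdot s}$ in $c_M(X;k)$ and $c_M(Y;k)$ gives

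$$\sum_{n+m=s,\ |n|^2+|m|^2=M}\omega(\xi_n,\xi_m)=0\qquad\text{for all }s,M.\tag{9}$$

The pairs in (9) are the diameters, with lattice endpoints, of one circle centered at $s/2$. We need the following lemma.

**LEMMA 1.** *Let $(\xi_n)_{n\in\mathbb Z^2}$ be $2\times2$ matrices with positive entries that satisfy (9). Then each has rank one, and one of the following holds:*

1) *all left factors are proportional;*
2) *all right factors are proportional;*
3) *$\xi_{(x,y)}=e_x\otimes f_y$ for two sequences of vectors;*
4) *$\xi_{(x,y)}=e_y\otimes f_x$ for two sequences of vectors.*

The lemma completes the proof as follows. From $\det\xi_0=0$ we get $X_0=Y_0$. In case 1), $Y_{-n}/X_n$ is constant, so $Y=\check X$. In case 2), $Y_n/X_n$ is constant, so $Y=X$. In case 3), writing components as superscripts,

$$X_{(x,y)}=e^1_xf^1_y,\qquad Y_{(x,y)}=e^1_xf^2_y,\qquad X_{(-x,-y)}=e^2_xf^2_y.$$

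Thus $X$ is a plaid. Setting $x=0$ in the last identity shows that $f^2_y$ is a constant multiple of $f^1_{-y}$. Since $X_0=Y_0$, it follows that $Y_{(x,y)}=X_{(x,-y)}$. Case 4) gives the other mirror image. □

**PROOF OF LEMMA 1.** The hypotheses and the conclusion are invariant under translations and symmetries of the lattice, and under transposition of all the matrices.

Circles of radius zero give $\det\xi_n=0$, so each $\xi_n$ is a product $e\otimes f$ of positive vectors. Let $\mathsf l_n$ and $\mathsf r_n$ be the directions of its left and right factors. Call $\{n,m\}$ *crossed* if $\omega(\xi_n,\xi_m)\ne0$. By (8), this means that $\mathsf l_n\ne\mathsf l_m$ and $\mathsf r_n\ne\mathsf r_m$. If no pair is crossed, any two sites share a direction. Then $\mathsf l$ or $\mathsf r$ is constant, which is case 1) or 2). Assume from now on that a crossed pair exists.

Adjacent sites are not crossed, because their circle has only one diameter. The circle around a unit square has two diameters, so if one diagonal is crossed, both are. In that case, if one corner carries $e\otimes f$, its two neighbors carry $h\otimes f$ and $e\otimes g$ with $[e,h][f,g]\ne0$. The opposite corner carries a multiple of $h\otimes g$, and (9) makes the multiple equal to one. Such a *crossed square* therefore carries

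$$e\otimes f,\qquad h\otimes f,\qquad e\otimes g,\qquad h\otimes g.\tag{10}$$

*Step 1: A crossed square exists.* Take a crossed pair $\{n,m\}$ at minimal distance. By (9), its circle has a second crossed diameter $\{n',m'\}$. Every site of the closed disk other than $n,m$ is too close to both of them to be crossed with either. Its directions are therefore $(\mathsf l_n,\mathsf r_m)$ or $(\mathsf l_m,\mathsf r_n)$.

Two such sites are crossed exactly when they are of different kinds, so $n'$ and $m'$ are of different kinds. A fifth site in the disk would be crossed with $n'$ or $m'$ at less than the minimal distance. Hence the rectangle with corners $n,n',m,m'$ contains no further lattice point. By Pick's theorem it has area one, so it is a unit square.

*Step 2: No pair with difference $(2,0)$ or $(0,2)$ is crossed.* Suppose otherwise. Let $O$ be the midpoint of the pair, with $\xi_O=e\otimes f$, and name its eight neighbors by compass directions. Equation (9) gives

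$$\omega(\xi_W,\xi_E)+\omega(\xi_N,\xi_S)=0,\tag{11}$$

so both pairs are crossed. After reflections in the axes,

$$\xi_N=h\otimes f,\quad\xi_W=h'\otimes f,\quad\xi_E=e\otimes g,\quad\xi_S=e\otimes g'.$$

All vectors are positive, $h,h'$ are not parallel to $e$, and $g,g'$ are not parallel to $f$. By (10), $\xi_{NE}=h\otimes g$ and $\xi_{SW}=h'\otimes g'$.

The pair $\{N,W\}$ is not crossed, so neither is $\{O,NW\}$. Thus $\xi_{NW}$ is orthogonal to both $\xi_O$ and $\xi_N$, which gives $\xi_{NW}=p\otimes f$. The circles around the rectangles $W,E,NE,NW$ and $S,N,NW,SW$ each have exactly two diameters. Their equations read

$$\big([h',h]+[p,e]\big)[f,g]=0,\qquad\big([h,h']+[p,e]\big)[f,g']=0.$$

It follows that $[h,h']=0$, and symmetrically $[g,g']=0$. By positivity, $h'=\alpha h$ and $g'=\beta g$ with $\alpha,\beta>0$. The left side of (11) is then $(\alpha+\beta)[h,e][f,g]\ne0$, a contradiction.

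*Step 3: The product structure spreads.* Move the origin to the center of a crossed square $Q$, so that sites have half-integer coordinates. After exchanging the axes if necessary, $\xi_{(x,y)}=e_x\otimes f_y$ on $Q$. Write $e_\pm,f_\pm$ for $e_{\pm1/2},f_{\pm1/2}$. By (10), the four matrices on $Q$ form a basis.

The *level* $\lambda(n)=(|n|^2-\frac12)/2$ of a site is a nonnegative integer. Level zero is $Q$. Level one consists of the eight sites $(\pm\frac32,\pm\frac12)$ and $(\pm\frac12,\pm\frac32)$. Each equation (9) fixes $n+m$ and the total level $\lambda(n)+\lambda(m)$.

Every product field $\eta_{(x,y)}=e_x\otimes f_y$ satisfies (9). Indeed, exchanging the first coordinates of $n$ and $m$ preserves the circle and changes the sign of (8).

Start with $e_x=f_y=0$ for $|x|,|y|>\frac12$. Suppose inductively that $\delta=\xi-\eta$ vanishes below level $L\ge1$. Subtracting the equations of total level $L$ for $\xi$ and for $\eta$ gives

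$$\sum_{m\in Q:\ \lambda(s-m)=L}\omega(\delta_{s-m},\xi_m)=0\qquad\text{for all }s.\tag{12}$$

Two sites of level $L$ occur in the same equation only if they lie in a common unit square. They are then mirror images across an axis (an *axial pair*) or across a diagonal (a *diagonal pair*). For $L\ge2$, no site belongs to two pairs. For $L=1$, the equation shared by a diagonal pair has two terms, with differences $(\pm2,0)$ and $(0,\pm2)$. Each vanishes separately, for $\xi$ by Step 2 and for $\eta$ by (8). So at level one only the axial pairs are coupled. There are three cases.

*A site in no pair.* Here $\delta_n$ is orthogonal to a basis, so $\delta_n=0$.

*An axial pair,* say $n^\pm=(x,\pm\frac12)$. The equations that the two sites do not share make $\delta_{n^\pm}$ orthogonal to $\mathbb R^2\otimes f_\pm$, so $\delta_{n^\pm}=p^\pm\otimes f_\pm$. The two shared equations give $[p^+-p^-,e_+]=[p^+-p^-,e_-]=0$, so $p^+=p^-$. Add this vector to $e_x$. This makes $\delta$ vanish at both sites and changes $\eta$ elsewhere only above level $L$. Pairs $(\pm\frac12,y)$ are treated in the same way by adjusting $f_y$.

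*A diagonal pair with $L\ge2$.* After reflections, the sites are $n=(j+\frac12,j-\frac12)$ and $n'=(j-\frac12,j+\frac12)$ with an integer $j\ge2$. They share only the equation with $s=(j,j)$. Solving (12) gives, for some real $t$,

$$\delta_n=t\,e_+\otimes f_-,\qquad\delta_{n'}=-t\,e_-\otimes f_+.\tag{13}$$

To determine $t$, subtract the equations of total level $L+1$. The terms that remain are $\omega(\delta_{s-m},\xi_m)$ with $\lambda(m)\le1$. For fixed $s$, two of these twelve sites $m$ occur in the same equation only if they have the same value of $\psi(m)=s\cdot m-2\lambda(m)$.

First take $s=n+(\frac32,\frac12)=(j+2,j)$. The three sites in the first quadrant have the values $2j+1$, $2j-1$, and $j+1$. Hence $\psi$ has its unique maximum at $(\frac32,\frac12)$.

Next take $s=n'+(\frac32,-\frac12)=(j+1,j)$. The values are as follows.

| $m$ | $(\frac32,\frac12)$ | $(\frac12,\frac32)$ | $(\frac12,\frac12)$ | $(\frac32,-\frac12)$ | $(-\frac12,\frac32)$ | other seven |
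|---|---|---|---|---|---|---|
| $\psi(m)$ | $2j-\frac12$ | $2j-\frac32$ | $j+\frac12$ | $j-\frac12$ | $j-\frac52$ | $\le\frac12$ |

Since $j\ge2$, the value at $(\frac32,-\frac12)$ occurs only once.

Both equations therefore consist of a single term:

$$\omega(\delta_n,\,e_{3/2}\otimes f_+)=0,\qquad\omega(\delta_{n'},\,e_{3/2}\otimes f_-)=0.$$

By (13), $t[e_+,e_{3/2}]=t[e_-,e_{3/2}]=0$. We have $e_{3/2}\ne0$ because $\xi_{(3/2,1/2)}\ne0$, and so $t=0$.

Now $\delta$ vanishes through level $L$. Each $e_x$ and $f_y$ is adjusted at most once during the induction, so in the limit $\xi$ is a product field. □

**PROOF OF PROPOSITION 2.** For an array $u$, let $F(u)=\sum_nu_nq^{|n|^2}z^n$. This is a formal power series in $q$ whose coefficients are Laurent polynomials in $z=(z_1,z_2)$, and such series form an integral domain. Denote the even and odd parts under the half-turn by superscripts $e$ and $o$. Put $a_\pm=X^e\pm Y^e$ and $b_\pm=X^o\pm Y^o$. By (2), the equality $c(X)=c(Y)$ says that

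$$F(a_+)F(a_-)=F(b_+)F(b_-).\tag{14}$$

If one of the four arrays vanishes, then one on each side does, and $Y\in\{\pm X,\pm\check X\}$. We may therefore assume that all four are nonzero.

List them, omitting $a_-$ if it is a multiple of $a_+$ and omitting $b_-$ if it is a multiple of $b_+$. The resulting list $u=(u_i)$ is linearly independent, since the $a$'s are even and the $b$'s are odd. Equation (14) becomes $F(u)^TSF(u)=0$ for an invertible symmetric matrix $S$.

The *type* of $(X,Y)$ records the omissions and their multipliers, an integer $\rho$ such that the $u_i$ are independent on the disk $|n|\le\rho$, and the restriction of $u$ to that disk. There are countably many types, because $A$ is finite. Within one type, $X_n$ is a fixed linear function of $u(n)$.

Let $u\ne u'$ have the same type, and put $\delta=u-u'$ and $v=S(u+u')$. Then $\sum_iF(\delta_i)F(v_i)=0$, and the $v_i$ are independent on the disk. Order the sites by radius and bring $v$ into row echelon form, applying the dual change of basis to $\delta$. Let $m_i\le\rho^2$ be the least squared radius at which $v_i$ is nonzero. The restrictions $v_i^0$ of the $v_i$ to these innermost circles are linearly independent.

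Let $M$ be the minimum of $|n|^2+m_i$ over all $n,i$ with $\delta_i(n)\ne0$. The coefficient of $q^M$ gives

$$\sum_nz^n\sum_{i:\ |n|^2+m_i=M}\delta_i(n)\,v_i^0(z)=0,$$

where $v_i^0$ is read as a Laurent polynomial. For each $n$ that attains the minimum, the inner sum is nonzero and has exponents of norm at most $\rho$. It can cancel only if another such site $n+g$ exists with $0<|g|\le2\rho$. Since $\big||n+g|^2-|n|^2\big|\le\rho^2$, the site $n$ lies in

$$U=\bigcup_{g\in\mathbb Z^2,\ 0<|g|\le2\rho}\{n:\ |n\cdot g|\le3\rho^2\}.$$

If $\delta$ is nonzero somewhere within radius $R$, then $|n|^2\le M\le R^2+\rho^2$. Thus, within one type, the values of $u$ on $U$ up to radius $R+\rho$ determine $u$ up to radius $R$. The set $U$ is a finite union of strips, so only $O(R)$ sites are involved. □

**LEMMA 2.** *Let $\mu,\nu$ be textures on $A^{\mathbb Z^2}$ that give the same law to a continuous map $\Phi$ into a metric space. Let $\Gamma$ be a finite group of maps composed of lattice reflections and sign changes. If $\Phi^{-1}(\Phi(X))\subset\Gamma X$ for $\mu$-almost every $X$, then $\nu=g\mu$ for some $g\in\Gamma$.*

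**PROOF.** Suppose not. Distinct ergodic measures are mutually singular, so some Borel set $B$ has $\mu(B)=1$ and $\nu(\Gamma B)=0$. Choose a compact $B'\subset B$ of positive $\mu$-measure on which the hypothesis on $\Phi$ holds. The closed set $\Phi^{-1}(\Phi(B'))$ has the same measure under $\mu$ and $\nu$. It contains $B'$ and lies in $\Gamma B$, a contradiction. □

**PROOF OF THEOREM 1.** The listed symmetries preserve all moduli. Conversely, if the histograms agree, Proposition 1 shows that the continuous map $c$ has the same law under $\mu$ and $\nu$.

For (a), the plaids form a closed shift-invariant set, which has $\mu$-measure zero or one. By Theorem 3, Lemma 2 applies to $\Phi=c$. The group $\Gamma$ is generated by the half-turn in the first case and by the two mirror reflections in the second.

For (b), let $H>0$ be the entropy per pixel. The Shannon–McMillan–Breiman theorem for $\mathbb Z^2$ [13] states that the $\mu$-probability of the pattern of $X$ on $[-R,R]^2$ is $\exp(-(H+o(1))(2R+1)^2)$ for $\mu$-almost every $X$. A set with only $e^{O(R)}$ patterns is therefore null. By Proposition 2, Lemma 2 applies with the four maps $X\mapsto\pm X,\pm\check X$. □

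**PROOF OF COROLLARY 1.** Choose a countable admissible subbank $\Sigma'$ and let $\Phi=(I_\sigma)_{\sigma\in\Sigma'}$. The finite joint laws determine the law of $\Phi$. By Theorem 3, the fibers of $\Phi$ are the equivalence classes. Conclude as in Theorem 1(a). □

**PROOF OF THEOREM 4.** Consider a nonzero finite signed measure on $A^{\mathbb Z^2}$ that annihilates all polynomials in each $I_\sigma$, $\sigma\in\Sigma$. Its positive and negative parts have equal mass. After normalization they give each $I_\sigma$ the same law, so by Proposition 1 they give $c$ the same law.

By Theorem 3, a continuous function that respects equivalence factors through $c$. The factor is continuous because $A^{\mathbb Z^2}$ is compact. The signed measure therefore annihilates every such function. Part (a) follows from the Hahn–Banach and Riesz representation theorems.

For (b), let $J$ be the number of pattern classes. The indicator that the central pattern lies in class $\pi$ is continuous and respects equivalence. Approximate it within $\varepsilon/(4J)$ by $\sum_{\sigma\in\Sigma_0}\phi_{\pi\sigma}(I_\sigma)$, using one finite bank $\Sigma_0$ for all classes. Choose $h$ so that replacing each modulus by the left end of its bin adds an error of at most $\varepsilon/(4J)$. Identify each bin $t$ with its left end. Applying the approximation at every site and averaging over a window gives

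$$\Big|p_i(\pi)-\sum_{\sigma\in\Sigma_0}\sum_t\phi_{\pi\sigma}(t)f_{i\sigma}(t)\Big|\le\frac{\varepsilon}{2J}.$$

The polynomials are bounded on the range of the moduli. By the Cauchy–Schwarz inequality and (3),

$$\sum_{\sigma,t}|f_{i\sigma}(t)-f_{j\sigma}(t)|\le2\sqrt{|\Sigma_0|\,D_{ij}}.$$

Subtracting the estimates for $i$ and $j$ and summing over $\pi$ yields (4). □

**PROOF OF COROLLARY 2.** By Theorem 1, the scales at which two of the $K$ histograms coincide have no limit point in $(0,\infty)$. At any other scale, every sufficiently fine binning gives $K$ distinct probability vectors.

All but $o(N)$ pixels lie at distance at least $2w$ from the other regions and from the frame. Throughout the window of such a pixel, the moduli differ uniformly by $o(1)$ from those of the pure texture. The interior bin edges are not atoms, so the mean ergodic theorem gives $\eta_N\to0$ with the following property. Apart from a fraction of pixels that tends to zero in probability, each pixel is *good*, meaning that its binned histogram is within $\eta_N$ of that of its texture.

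The statistic (3) is continuous and at most one. Hence $D_{ij}=o(1)$ uniformly over good pixels in the same region, and $D_{ij}\ge\delta$ for good pixels in different regions, for some fixed $\delta>0$.

Fix $\varepsilon>0$ smaller than the least area divided by $2K$. With probability tending to one, there are at most $dN$ comparisons, and $o(dN)$ of them involve a pixel that is not good. Moreover, any two disjoint sets of at least $\varepsilon N$ pixels are joined by at least $\varepsilon^2dN/2$ comparisons. By the Chernoff bound, this last statement fails with probability at most $3^Ne^{-\varepsilon^2dN/8}\to0$.

The true partition then costs $o(N)$. A cluster with $\varepsilon N$ good pixels from each of two regions costs at least $\delta\varepsilon^3N$, so no minimizer has such a cluster. Each region places at least $\varepsilon N$ good pixels in some cluster, and different regions do so in different clusters. This matches regions and clusters bijectively, with at most $K^2\varepsilon N+o(N)$ misclassified pixels. Since $\varepsilon$ can be taken arbitrarily small, the claim follows. □
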